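# Spectral Hyperparameter Optimization: A Counting Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the recovery theorem of Hazan, Klivans and Yuan. The theorem says that $\ell_1$ regression identifies an $s$-sparse polynomial of degree $d$ in a $K$-bounded orthonormal basis, and hence its minimizer, from $\tilde O(K^2 s\, d\log n)$ random evaluations. The only probabilistic tools we use for it are the inequalities of Markov and Hoeffding and one union bound.

The idea is to represent the square of a polynomial, approximately, as the acceptance probability of a random test that reads logarithmically many basis functions on average. Short tests are few, so one sample controls them all. The resulting inequality also gives the noisy recovery lemma and the decision tree bound of the same paper.

## 1 Introduction

Tuning a learning system means minimizing a function $f$ of $n$ hyperparameters, where each evaluation costs a training run. Hazan, Klivans and Yuan [HKY] proposed to model $f$ as a sparse polynomial of low degree. Their algorithm, Harmonica, evaluates $f$ at independent random points, fits a polynomial by $\ell_1$-regularized regression, and minimizes the fit.

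Their main theorem [HKY, Theorem 6] says that a number of evaluations nearly linear in the sparsity is enough. Its proof invokes a compressed sensing theorem of Rauhut [Rau], which contains all of the difficulty. The difficulty is that the error $h$ of the fit depends on the sample. One must therefore show, for many $h$ at once, that being small on the sample forces being small on average.

### 1.1 Our contribution

We prove this implication by counting. To each suitably normalized $h$ we attach a random yes/no test with two properties:

1. It accepts a point $x$ with probability comparable to $h(x)^2$, up to a fixed scale factor and a small additive error.
2. Its expected description length is polylogarithmic.

By a union bound, a short test that rarely accepts on the sample rarely accepts at all. That statement is a linear inequality, so we can average it over the random test. This yields:

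- **A self-contained proof of the main theorem**, for the same algorithm and every bounded orthonormal basis. One sample of size $O(K^2s\log^2(2Ks)\cdot d\log n)$ works for all $s$-sparse targets simultaneously.
- **The other guarantees of [HKY]**, namely noisy recovery (their Lemma 7) and the learning of decision trees (their Corollary 9).

### 1.2 Previous work

**Restricted isometries.** The route of [HKY], following Stobbe and Krause [SK], goes through the restricted isometry property [CT, RV, Rau]. Rauhut's proof uses symmetrization, Dudley's integral, covering estimates and a deviation inequality for suprema.

The closest predecessor of our proof is the elementary chaining argument of Haviv and Regev [HR], which builds on Bourgain [Bou] and was extended to general bounded systems in [BDJR]. Our Lemma 3 is a one-sided, constant-factor form of [HR, Theorem 3.1], with the same order of sample size. Recently Burstein, Iosevich and Krause [BIK1] saved a further logarithm for Fourier and Hadamard matrices by encoding the corrections made by entropic mirror descent; see also [BIK2].

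**Dual certificates.** For a single fixed target, Candès and Plan [CP] need only $O(K^2s\log N)$ samples, where $N$ is the number of basis functions. They build an approximate dual certificate by Gross's golfing scheme, using matrix and vector Bernstein inequalities.

**One-sided bounds.** It is well known that a lower bound on the empirical norm suffices for the Lasso, and our deterministic steps are the standard ones [BRT]. That lower bounds can be easier than two-sided bounds is the theme of [KM, Oli]. Inequalities of the type we prove also follow from the local Rademacher analysis of [SST].

**Techniques.** Sampling basis functions in proportion to their coefficients is Maurey's method [Pis]. Charging a hypothesis for its description length is Occam's razor [BEHW]. Thresholding a Maurey sample and averaging a union bound over it comes from the margin analysis of Schapire, Freund, Bartlett and Lee [SFBL]. The step we add is to give the Maurey sample a random length $k$ with $\Pr(k\ge j)=1/j$. A single threshold test then measures $h(x)^2$, and no chaining is needed.

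## 2 Setup and definitions

Let $\mathcal D$ be a probability distribution on $\mathcal X\subseteq\mathbb R^n$. The function to be minimized is assumed to attain its minimum. Throughout, $n\ge2$, $d\ge1$ and $0<\delta<1$.

### 2.1 Basics of Fourier analysis

Fix a polynomial basis $\{\psi_S\}$ that is orthonormal for $\mathcal D$ and *$K$-bounded*, meaning $|\psi_S|\le K$ on $\mathcal X$. Necessarily $K\ge1$. The parities on the uniform cube $\{-1,1\}^n$ are the main example, with $K=1$.

For $h=\sum_S\hat h_S\psi_S$, write
$$\|h\|_1=\sum_S|\hat h_S|,\qquad \|h\|_2^2=\mathbb E_{\mathcal D}[h^2]=\sum_S\hat h_S^2 .$$
Thus $\|\cdot\|_1$ is always a norm on coefficients, and $|h(x)|\le K\|h\|_1$ on $\mathcal X$.

List the basis functions of degree at most $d$ as $\psi_1,\dots,\psi_N$, where $N\le(n+1)^d$, and let $V$ be their span.

**Definition 1.** A function $f$ is *$s$-sparse* if at most $s$ of its coefficients are nonzero. It is *$(\varepsilon,d,s)$-bounded* if $\|f\|_1\le s$ and its squared coefficients of degree above $d$ sum to at most $\varepsilon$.

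### 2.2 Compressed sensing and sparse recovery

Draw $x_1,\dots,x_T$ independently from $\mathcal D$, and put
$$\langle u,v\rangle_T=\frac1T\sum_{i=1}^T u(x_i)v(x_i),\qquad \|u\|_T^2=\langle u,u\rangle_T .$$
For $\lambda>0$, the Lasso is the program
$$\min_{p\in V}\ \sum_{i=1}^T\big(p(x_i)-f(x_i)\big)^2+\lambda\|p\|_1 . \tag{1}$$
We write $\lambda=0^+$ for its limiting form, basis pursuit, which minimizes $\|p\|_1$ subject to $p(x_i)=f(x_i)$ for all $i$. We assume no recovery result about either program.

## 3 Basic Algorithm and Main Theoretical Results

The algorithm is that of [HKY], with its subroutine written out.

> **Algorithm 1 (Harmonica-1).** Input: an oracle for $f$ and parameters $T,s,d,\lambda$.
>
> 1. Evaluate $f$ at $x_1,\dots,x_T$, and let $p$ be any solution of (1).
> 2. Form $g$ by keeping the $s$ coefficients of $p$ of largest magnitude.
> 3. Output any minimizer $x^\star$ of $g$.

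**Theorem 2 (Noiseless recovery).** *There is an absolute constant $C$ such that, if*
$$T\ge CK^2s\log(2Ks)\Big(\log(2Ks)\cdot d\log n+\log\tfrac1\delta\Big),$$
*then with probability at least $1-\delta$ the following hold for every $s$-sparse $f\in V$.*

*(a) With $\lambda=0^+$, Algorithm 1 finds $g=f$, and so $x^\star\in\arg\min f$.*

*(b) With $\lambda>0$, it finds $g$ with $\sup_{\mathcal X}|g-f|\le576Ks\lambda/T$. If $\mathcal X$ is finite, then $x^\star\in\arg\min f$ whenever $\lambda<T\Delta/(1152Ks)$. Here $\Delta$ is the gap between the two smallest distinct values of $f$, and $\Delta=\infty$ for constant $f$.*

*Computing $g$ takes time $\mathrm{poly}(N,T)$, which is $n^{O(d)}$ at this sample size for fixed $K$ and $\delta$.*

Part (a) is what the proof of [HKY, Theorem 6] establishes. A remark after our proof explains how their wording has to be read. The probabilistic work is all in the next lemma.

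**Lemma 3 (Main lemma).** *Let $r\ge1$, and let $m$ be the least positive integer with $m\ge216K^2r\ln(2m)$, so that $m=O(K^2r\log(2Kr))$. Suppose that*
$$T\ge m\big(\ln m\cdot\ln(4N)+\ln(1/\delta)\big).$$
*Then with probability at least $1-\delta$, every $h\in V$ satisfies*
$$\|h\|_2^2\le36\,\|h\|_T^2+\frac{\|h\|_1^2}{r}. \tag{2}$$

We use one standard inequality [BLM, Chapter 2].

**Fact 4 (Hoeffding).** *If $Z_1,\dots,Z_k$ are independent, lie in $[-1,1]$ and have mean $z$, then for $t>0$,*
$$\Pr\big(|Z_1+\dots+Z_k-kz|\ge t\big)\le2e^{-t^2/(2k)}.$$

**Proof of Lemma 3.** Put $L=2\ln(2m)$. A *test* is a finite list $w=(\phi_1,\dots,\phi_k)$ of functions taken from the $2N$ functions $\pm\psi_j/K$. Its length is $|w|=k$, and it *accepts* $x$ if
$$|\phi_1(x)+\dots+\phi_k(x)|>2\sqrt{kL}.$$
The empty test accepts nothing. Let $q(w)$ be the probability that $w$ accepts a point drawn from $\mathcal D$, and let $q_T(w)$ be the fraction of $x_1,\dots,x_T$ that it accepts.

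*Step 1: one union bound over all tests.* For a fixed test, independence of the sample points gives
$$\mathbb E\,e^{-Tq_T(w)}=\big(1-(1-e^{-1})q(w)\big)^T\le e^{-Tq(w)/2}.$$
By Markov's inequality, the bound
$$q(w)\le2q_T(w)+\frac2T\Big(|w|\ln(4N)+\ln\frac1\delta\Big) \tag{3}$$
fails with probability at most $\delta(4N)^{-|w|}$. It never fails for the empty test. There are $(2N)^k$ tests of length $k$, so with probability at least $1-\delta\sum_{k\ge1}2^{-k}=1-\delta$ it holds for all tests. Fix a sample for which this happens.

*Step 2: a random test that measures $h^2$.* Let $h\in V$ be nonzero. Since (2) is homogeneous, we may assume $\|h\|_1=1/K$, so that $|h|\le1$. Draw $\phi_1,\phi_2,\dots$ independently, each equal to $\operatorname{sign}(\hat h_j)\psi_j/K$ with probability $K|\hat h_j|$. Then $\mathbb E\,\phi_i(x)=h(x)$ for every $x$.

Independently, draw a positive integer $k$ with $\Pr(k=j)=\frac1{j(j+1)}$, that is, $\Pr(k\ge j)=1/j$. For $0<z\le1$ we have $\Pr(kz\ge1)=1/\lceil1/z\rceil$, and hence
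$$z/2\le\Pr(kz\ge1)\le z\qquad(0\le z\le1). \tag{4}$$
Let $w=(\phi_1,\dots,\phi_k)$ if $k<m$, and let $w$ be empty otherwise. Then
$$\mathbb E|w|=\sum_{j=1}^{m-1}\frac1{j+1}\le\ln m. \tag{5}$$

Fix $x\in\mathcal X$. By Fact 4, applied conditionally on $k$, we have
$$|\phi_1(x)+\dots+\phi_k(x)-kh(x)|<\sqrt{kL}$$
except with probability at most $2e^{-L/2}=1/m$. When this inequality holds:

- if $w$ accepts $x$, then $kh(x)^2\ge L$;
- if $kh(x)^2\ge9L$ and $k<m$, then $w$ accepts $x$.

Together with (4) and $\Pr(k\ge m)=1/m$, these give
$$\frac{h(x)^2}{18L}-\frac2m\ \le\ \Pr_w(w\text{ accepts }x)\ \le\ \frac{h(x)^2}{L}+\frac1m. \tag{6}$$

*Step 3: averaging.* Take the expectation of (3) over $w$. On the left, use the lower bound in (6) averaged over $\mathcal D$. On the right, use the upper bound in (6) averaged over the sample, together with (5) and the assumption on $T$. We obtain
$$\frac{\|h\|_2^2}{18L}-\frac2m\ \le\ \frac{2\|h\|_T^2}{L}+\frac2m+\frac2m .$$
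Therefore $\|h\|_2^2\le36\|h\|_T^2+108L/m$. By the choice of $m$, the last term is at most $1/(K^2r)=\|h\|_1^2/r$. ∎

**Proof of Theorem 2.** Apply Lemma 3 with $r=8s$, and fix a sample satisfying (2). Let $h=p-f$ and $\mu=\lambda/T$, with $\mu=0$ in case (a). Comparing $p$ with the candidate $f$ shows, in both cases, that
$$\|p\|_1\le\|f\|_1,\qquad \|h\|_T^2\le\mu\big(\|f\|_1-\|p\|_1\big).$$
Let $I$ index the nonzero coefficients of $f$. By the triangle and Cauchy–Schwarz inequalities,
$$0\le\|f\|_1-\|p\|_1\le\sum_{j\in I}|\hat h_j|-\sum_{j\notin I}|\hat h_j|\le2\sqrt s\,\|h\|_2-\|h\|_1 .$$
Thus $\|h\|_1\le2\sqrt s\|h\|_2$ and $\|h\|_T^2\le2\mu\sqrt s\|h\|_2$. Substituting in (2),
$$\|h\|_2^2\le72\mu\sqrt s\,\|h\|_2+\tfrac12\|h\|_2^2 .$$
Hence $\|h\|_2\le144\mu\sqrt s$ and $\|h\|_1\le288\mu s$.

Since $g$ is a closest $s$-sparse function to $p$ in $\|\cdot\|_1$, we have $\|g-p\|_1\le\|f-p\|_1$. So
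$$\|g-f\|_1\le576\mu s .$$
For $\mu=0$ this is (a). For $\mu>0$ it gives the uniform bound in (b), and then $f(x^\star)\le\min f+1152K\mu s$. If the last term is below $\Delta$, then $x^\star$ minimizes $f$.

Finally, (1) is a linear or convex quadratic program of size $\mathrm{poly}(N,T)$, and we may assume $s\le N\le(n+1)^d$. This gives the running time. ∎

**Remark (the statement in [HKY]).** On three points we follow the proof in [HKY], because the printed statement needs interpretation.

- *Sparsity.* The statement assumes that $f$ is $(0,d,s)$-bounded, while the proof and the surrounding text take $f$ to be $s$-sparse. Sparsity is needed. For $\sigma\in\{-1,1\}^n$, the function $\frac1n\sum_i\sigma_ix_i$ on the cube is $(0,1,1)$-bounded and has the unique minimizer $-\sigma$. A query has $n+1$ possible answers, so for uniformly random $\sigma$ any algorithm with $T$ queries succeeds with probability at most $(n+1)^T2^{-n}$.
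- *The penalty.* The statement does not specify $\lambda$. The proof recovers $f$ exactly, which is the case $\lambda=0^+$. Part (b) covers positive penalties.
- *Running time.* The time bound concerns the recovery of $g$. Minimizing the explicit polynomial $g$ uses no queries, and neither proof charges for it. On the cube it takes at most $2^{sd}$ evaluations of $g$. For unrestricted $s$ it includes Max-Cut already when $d=2$.

**Comparison with earlier proofs.** The argument of [HR] selects an approximant at every scale, makes them simultaneously accurate on most of the domain and most of the sample, cuts out disjoint level sets, and counts tuples of approximants. Recovery then needs a further theorem about restricted isometries. Above, no approximant is selected and no two scales are compared, since (6) holds at each point and is simply averaged. In contrast with [CP], there is no certificate, no iteration over batches of samples and no matrix concentration. In contrast with [BIK1], there is no descent procedure to encode and replay.

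The cost is that (2) is one-sided and loses a constant factor, and that the bounds of [CP] and [BIK1] have fewer logarithms in their settings. Neither affects the bound $\tilde O(K^2s\,d\log n)$.

### 3.1 Application: Noisy Recovery and Learning Decision Trees

Theorem 2 is now proved. We show next that Lemma 3 also replaces compressed sensing in the remaining results of [HKY].

Here we also use Bernstein's inequality [BLM, Chapter 2]. It says that the average of $T$ independent centered variables, each bounded in magnitude by $b$ and of variance at most $\sigma^2$, exceeds $t$ in magnitude with probability at most $2\exp\big(-Tt^2/(2\sigma^2+2bt/3)\big)$.

**Lemma 5 (Noisy recovery).** *Let $f$ be $(\varepsilon/4,d,s)$-bounded, with $0<\varepsilon\le s^2$. Run steps 1 and 2 of Algorithm 1 with $\lambda=10^{-4}T\varepsilon/s$, keeping $s'=\lceil4s^2/\varepsilon\rceil$ coefficients. Then $T=\tilde O\big(K^2(s^2/\varepsilon)(d\log n+\log(1/\delta))\big)$ samples suffice for $\|g-f\|_2^2\le\varepsilon$ to hold with probability at least $1-\delta$.*

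If $\varepsilon>s^2$, the zero function already has this accuracy.

**Proof.** Write $f=f_0+\rho$, where $f_0$ is the projection of $f$ on $V$. Put $\mu=\lambda/T$ and $h=p-f_0$. Lemma 3, with $r=10^4s^2/\varepsilon$, gives (2) with probability at least $1-\delta/2$.

For $j\le N$, the variable $\rho\psi_j$ is centered, bounded by $K^2s$, and has variance at most $K^2\varepsilon/4$. By Bernstein's inequality,
$$\max_{j\le N}|\langle\rho,\psi_j\rangle_T|\le\mu/4 \tag{7}$$
fails with probability at most $2N\exp\big(-T\mu^2/(16K^2\varepsilon)\big)$. This is at most $\delta/2$ for $T$ of the stated order.

Assume (2) and (7). Comparing $p$ with $f_0$ in (1) gives
$$\|h\|_T^2+\mu\|p\|_1\le\mu s+2\langle h,\rho\rangle_T\le\mu s+\tfrac\mu2\big(\|p\|_1+s\big). \tag{8}$$
Hence $\|p\|_1\le3s$, $\|h\|_1\le4s$ and $\|h\|_T^2\le\frac32\mu s$. By (2),
$$\|h\|_2^2\le54\mu s+16s^2/r\le\varepsilon/100 .$$

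Every discarded coefficient has magnitude at most $\|g\|_1/s'$, and $\|g\|_1+\|p-g\|_1=\|p\|_1$. So
$$\|p-g\|_2^2\le\frac{\|g\|_1\,\|p-g\|_1}{s'}\le\frac{\|p\|_1^2}{4s'}\le\frac{9\varepsilon}{16}.$$
Since $\rho$ is orthogonal to $V$,
$$\|g-f\|_2^2=\|g-f_0\|_2^2+\|\rho\|_2^2\le\Big(\frac34+\frac1{10}\Big)^2\varepsilon+\frac\varepsilon4<\varepsilon. \qquad ∎$$

**Remark (adversarial noise).** Suppose the labels are changed by arbitrary amounts $v_i$ with $\sum_iv_i^2\le\gamma T$, for a known $\gamma$. Use $\mu=(10^{-4}\varepsilon+\gamma)/s$. Then (7) still holds, and the right side of (8) gains the term
$$2\langle h,v\rangle_T\le\tfrac12\|h\|_T^2+2\gamma.$$
Since $\gamma\le\mu s$, we get $\|p\|_1\le7s$ and $\|h\|_T^2\le7\mu s$. The rest of the proof gives $\|g-f\|_2^2=O(\varepsilon+\gamma)$.

**Corollary 6.** *Under the uniform distribution on the cube, $\pm1$-valued decision trees with $s$ leaves can be learned to squared error $\varepsilon$ from $\tilde O(s^2\varepsilon^{-1}\log n)$ samples in time $n^{O(\log(s/\varepsilon))}$. With label noise as above, the squared error is $\varepsilon+O(\gamma)$.*

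**Proof.** The indicator of each leaf has coefficient norm $1$, so $\|f\|_1\le s$. Setting $f$ to zero on leaves of depth greater than $d$ gives a polynomial of degree at most $d$, at squared distance at most $s2^{-d}$ from $f$. Thus $f$ is $(\varepsilon/4,d,s)$-bounded for $d=\lceil\log_2(4s/\varepsilon)\rceil$, and Lemma 5 applies. In the noisy case, use the remark with $\varepsilon$ replaced throughout by a small constant multiple of itself. ∎
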